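# Growth rates of quadratic-exponential functionals for non-Gaussian quantum processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the infinite-horizon growth rate of the quadratic-exponential functional (QEF) of a stationary quantum process with canonical commutation relations. The known frequency-domain formula for this rate requires a Gaussian state. We replace that requirement by two one-sided conditions on the moment-generating functional, a sub-Gaussian bound and an upper decoupling inequality. The commutator kernel only has to be integrable and square integrable. Under these conditions the risk sensitivity parameter has a critical value. Above it, the QEF is infinite for all long horizons. Below it, the growth rate exists and is given by a variational formula over classical stationary processes, in which the commutators enter through two frequency integrals. If the cumulant-generating functional is quadratic up to a subquadratic term, the rate is the Gaussian log-determinant integral plus a correction. This covers every stable open quantum harmonic oscillator driven by a finite-level source in a faithful invariant state, and the critical value is then the same as for vacuum input. An example shows that the decoupling condition cannot be omitted.

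*Keywords:* quadratic-exponential functional; non-Gaussian quantum state; growth rate; relative entropy; variational principle; open quantum harmonic oscillator.

*AMS Subject Classification:* 81S22, 81S25, 81Q93, 60F10, 47B35, 94A17.

## 1. Introduction

Open quantum harmonic oscillators (OQHOs), described by linear Hudson–Parthasarathy equations [9], are the basic models of quantum control with continuous variables. One measure of their performance, adapted from classical risk-sensitive control [19], is the quadratic-exponential functional (QEF). This is the expected exponential of a time-integrated quadratic cost, and its growth rate with the time horizon bounds the tails of that cost [17].

Vladimirov, Petersen and James [18, Theorem 8.1] expressed the growth rate as a frequency integral of a log-determinant. They assume a stationary zero-mean Gaussian process with integrable covariance, a commutator operator without zero eigenvalues, and a frequency-domain bound on the risk sensitivity parameter. Their formula has since been converted to state-space form [14], extended to translation invariant networks [15] and applied to coherent feedback [16], always for Gaussian states.

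The light emitted by a driven atom, or by a randomly switched laser, is not Gaussian. The randomised representation of the QEF in [18, Theorem 6.1] is valid for such states, and Vladimirov [13] used it to bound single-time moments. We know of no result that identifies the growth rate for a general class of non-Gaussian processes, or proves that it exists. Two difficulties arise. The exponent is unbounded and grows at the same order as the logarithmic tails of the state. Also, its pieces over different time intervals do not commute.

For spin chains with bounded finite-range interactions, Hiai, Mosonyi and Ogawa [8] obtained such limits from an upper factorisation property, which they verified for finitely correlated states; see also Ogata [10]. Classical relatives of that property are Pfister's asymptotic decoupling [11] and the subadditivity used by Cao, Feng and Huang [3]. For classical Gaussian processes, the entropy approach and the log-determinant formula are developed in [4, 2]. Our decoupling condition is modelled on [8, 11], and we use the method of averaged empirical laws familiar from [3, 4].

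The aim of this paper is to remove the Gaussian assumption from the growth rate theorem of [18]. We consider stationary processes with a commutator kernel in $L^1\cap L^2$ that satisfy a sub-Gaussian bound and an upper decoupling inequality. They include all the stationary processes of that theorem, may have nonzero mean, and need no condition on zero eigenvalues. Theorem 7.1 determines the asymptotic behaviour of the QEF for every positive value of the risk sensitivity parameter except a single critical one. Below this value, it gives the rate by a frequency-domain variational formula. When the cumulant-generating functional is quadratic up to a subquadratic term, Theorem 8.1 reduces the rate to the integral of [18] plus a correction, which vanishes for zero-mean Gaussian states.

Section 2 states the assumptions. Section 3 establishes convexity of the cumulant-generating functional, and Section 4 represents the QEF on a finite horizon. Section 5 collects entropy and locality estimates, from which Section 6 derives a classical variational principle. Section 7 contains the main theorem, and Section 8 separates the Gaussian term from the correction. Section 9 treats OQHOs driven by finite-level sources. Section 10 concludes. Appendix A describes a process without a growth rate.

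## 2. A Class of Stationary Quantum Processes

For an interval $I$ of length $|I|$, let $L^2(I)$ be the space of square integrable $\mathbb R^n$-valued functions vanishing outside $I$, and let $\chi_I$ be the projection onto it. We complexify when necessary and write $\mathcal I$ for the identity operator. For a bounded matrix function $\sigma$, the operator $\mathcal T_{\mathbb R}(\sigma)$ multiplies $\hat u(\lambda)=\int e^{-i\lambda t}u(t)\,dt$ by $\sigma(\lambda)$, and $\mathcal T_I(\sigma)$ is its compression to $L^2(I)$. A subscript $T$ stands for the interval $[0,T]$.

Let $X$ be an $n$-component self-adjoint quantum process with
$$[X(s),X(t)^{\mathrm T}]=2i\Lambda(s-t),\qquad \Lambda(\tau)=-\Lambda(-\tau)^{\mathrm T}\in\mathbb R^{n\times n},\qquad \Lambda\in L^1\cap L^2 .$$
The Fourier transform $\Psi=\hat\Lambda$ is skew Hermitian, continuous, square integrable and vanishes at infinity. Put $\mathcal L_I=\mathcal T_I(\Psi)$. We understand the commutation relations in Weyl form. The self-adjoint variables $X(u)=\int u(t)^{\mathrm T}X(t)\,dt$, defined for compactly supported $u\in L^2$, satisfy $X(su)=sX(u)$ for real $s$ and
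$$e^{iX(u)}e^{iX(v)}=e^{-i\langle u,\mathcal L_{\mathbb R}v\rangle}e^{iX(u+v)} .\tag{2.1}$$
The unitaries $e^{iX(u)}$ are strongly continuous in $u$ on $L^2(I)$ for each bounded $I$.

The cost $Q_T=\int_0^TX(t)^{\mathrm T}X(t)\,dt$ is the self-adjoint operator of the closed form $\varphi\mapsto\sum_k\|X(e_k)\varphi\|^2$, where $(e_k)$ is an orthonormal basis of $L^2([0,T])$. This form is the squared Hilbert–Schmidt norm of $u\mapsto X(u)\varphi$, so it does not depend on the basis. We assume it is densely defined. With $\mathbf E$ the expectation in a state $\rho$, define the QEF and its finite-horizon threshold by
$$\Xi_{\theta,T}=\mathbf E e^{\theta Q_T/2}\in[1,+\infty],\qquad \theta_T=\sup\{\theta\ge0:\ \Xi_{\theta,T}<\infty\}.$$

Our hypotheses concern the cumulant-generating functional $F(u)=\ln\mathbf Ee^{X(u)}$.

**(A1) Stationarity.** $F$ is invariant under time shifts.

**(A2) Sub-Gaussian bound.** There are $a\ge0$ and a positive, even, bounded, integrable function $r$, vanishing at infinity, such that for all bounded $I$ and $u\in L^2(I)$,
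$$F(u)\le\tfrac12\|u\|_r^2+a(1+|I|),\qquad \|u\|_r^2:=\frac1{2\pi}\int r(\lambda)|\hat u(\lambda)|^2d\lambda .$$

**(A3) Upper decoupling.** For every $\varepsilon>0$ there are $g,c>0$ with the following property. If $u_1,\dots,u_q$ are supported in subintervals of a bounded interval $I$ at mutual distances at least $g$, then
$$F\Big(\sum_ju_j\Big)\le\sum_jF(u_j)+cq+\varepsilon\Big(|I|+\sum_j\|u_j\|^2\Big).$$

Condition (A2) gives $\mathbf EX(u)^2\le C_I\|u\|_r^2$, and $\sum_k\|e_k\|_r^2<\infty$. Hence the continuity and density requirements above hold automatically on the subspace that the Weyl operators generate from the state.

The processes of [18, Theorem 8.1] belong to this class. For them $F(u)=\frac12\langle u,\mathcal T_{\mathbb R}(\Phi)u\rangle$, where $\Phi\succeq0$ is the Fourier transform of a continuous integrable covariance $P$. Thus $\Phi$ is integrable and vanishes at infinity, and (A2) holds with $r=\|\Phi\|+(1+\lambda^2)^{-1}$. The cross terms in (A3) are at most $\frac12\int_{|\tau|\ge g}\|P(\tau)\|d\tau\,\sum_j\|u_j\|^2$. Finally, $\Lambda$ is bounded and integrable, hence square integrable.

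Conditions (A1)–(A3) are assumed throughout Sections 3–8.

## 3. Convexity of the Cumulant-Generating Functional

The variables $X(u)$ have no joint distribution, so Hölder's inequality does not apply to them directly. Nevertheless $F$ is convex. For a single mode this fact appears in [12, Lemma 1].

**Lemma 3.1.** *The functional $F$ is convex, and for $u,v\in L^2(I)$,*
$$|F(u)-F(v)|\le(4+2a)\,\|u-v\|_r\big(\|u\|_r+\|v\|_r+\sqrt{1+|I|}\big).\tag{3.1}$$

*Proof.* Regard $\psi=\rho^{1/2}$ as a vector in the space of Hilbert–Schmidt operators. By (2.1), for real $s$,
$$\langle e^{-i\bar sX(u)}\psi,\,e^{isX(v)}\psi\rangle=e^{-is^2\langle u,\mathcal L_{\mathbb R}v\rangle}\,\mathbf Ee^{isX(u+v)} .$$
By (A2), both sides are entire in $s$. At $s=-i/2$ the scalar factor has modulus one, so the Cauchy–Schwarz inequality gives $F(\frac{u+v}2)\le\frac12(F(u)+F(v))$. A midpoint convex function that is locally bounded above is convex.

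Since $F(0)=0$, we have $F(u)\ge-F(-u)$, so (A2) also bounds $|F|$. Let $R$ be the last factor in (3.1). Then $|F|\le(2+a)R^2$ on the $\|\cdot\|_r$-ball of radius $2R$. Convexity makes $F$ Lipschitz with constant $(4+2a)R$ on the ball of radius $R$. ∎

For bounded $I$, the functional $F$ therefore extends to the completion $\mathcal U_I$ of $L^2(I)$ in $\|\cdot\|_r$. The embedding $L^2(I)\to\mathcal U_I$ is Hilbert–Schmidt. So every bounded operator $\mathcal C\succeq0$ on $L^2(I)$ is the covariance of a centred Gaussian element $u$ of $\mathcal U_I$. Writing $\mathbf M$ for classical expectation, put
$$\mathcal G(\mathcal C)=\mathbf Me^{F(u)}.$$
Then
$$\mathcal C\preceq\mathcal C'\quad\Longrightarrow\quad\mathcal G(\mathcal C)\le\mathcal G(\mathcal C').\tag{3.2}$$
Indeed, take an independent centred Gaussian element $v$ with covariance $\mathcal C'-\mathcal C$, and average the inequality $2e^{F(u)}\le e^{F(u+v)}+e^{F(u-v)}$.

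## 4. Finite-Horizon Representation of the QEF

Let $Z$ be the coordinate process on the space of continuous paths $\mathbb R\to\mathbb R^n$ with $Z(0)=0$. We write $\mathbf M_\nu$ for expectation under a law $\nu$ of $Z$. Without a subscript, $Z$ is a standard Wiener process. For a bounded interval $J$, the white noise $\dot Z_J$ on $J$ is a random element of $\mathcal U_J$. Quadratic forms $\langle\dot Z_J,\mathcal B\dot Z_J\rangle$ with self-adjoint trace class $\mathcal B$ are defined by eigenfunction expansion.

Put $\operatorname{sinc}z=\sin z/z$ and $\operatorname{tanc}z=\tan z/z$, and define
$$\mathcal K_{\theta,I}=\operatorname{tanc}(\theta\mathcal L_I),\qquad \mathcal N_{\theta,I}=\mathcal K_{\theta,I}^{-1}-\mathcal I=\theta\mathcal L_I\cot(\theta\mathcal L_I)-\mathcal I\succeq0 .\tag{4.1}$$
For bounded $I$, the operator $\mathcal L_I$ is Hilbert–Schmidt, so $\mathcal N_{\theta,I}$ is of trace class.

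The first equality below is the randomised representation of [18, Theorem 6.1]. We prove it here because we need it with zero eigenvalues and with infinite values allowed.

**Lemma 4.1.** *For all $\theta,T>0$, as identities in $(0,+\infty]$,*
$$\Xi_{\theta,T}=\frac{\mathcal G(\theta\mathcal K_{\theta,T})}{\sqrt{\det\cos(\theta\mathcal L_T)}}
=\frac{\mathbf M\exp\big(F(\sqrt\theta\dot Z_T)-\frac12\langle\dot Z_T,\mathcal N_{\theta,T}\dot Z_T\rangle\big)}{\sqrt{\det\operatorname{sinc}(\theta\mathcal L_T)}}.\tag{4.2}$$

*Proof.* Choose an orthonormal basis consisting of vectors $e_j^0\in\ker\mathcal L_T$ and of pairs $e_k,e_k'$ with
$$\mathcal L_Te_k'=\omega_ke_k,\qquad \mathcal L_Te_k=-\omega_ke_k',\qquad \omega_k>0.$$
By (2.1), the variables $b_k=(X(e_k)+iX(e_k'))/(2\sqrt{\omega_k})$ are annihilation operators of distinct modes. The variables $y_j=X(e^0_j)$ commute with these modes and with each other. In terms of the joint spectral measure of the $y_j$ and the $b_k^\dagger b_k$,
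$$Q_T=\sum_k2\omega_k(2b_k^\dagger b_k+1)+\sum_jy_j^2 .\tag{4.3}$$

Retain finitely many pairs and kernel vectors. Let $Q'$ be the corresponding partial sum, and let $u'$ be centred Gaussian on their span, with covariance the restriction of $\theta\mathcal K_{\theta,T}$. Then
$$X(u')=\sum_k(z_kb_k^\dagger+\bar z_kb_k)+\sum_j\sqrt\theta\,\alpha_jy_j .$$
The coefficients are independent. The $\alpha_j$ are standard normal, and the $z_k$ are circular complex normal with $\mathbf M|z_k|^2=2\tau_k$, where $\tau_k=\tanh(\theta\omega_k)$.

By the Stone–von Neumann theorem [6], the $q$ retained modes act on a tensor factor $L^2(\mathbb R^q)$, and the $y_j$ act on the other factor. For $R>0$, the bounded operator $\mathbf M\min(e^{X(u')},R)$ decomposes over the joint spectrum of the $y_j$. Each fibre commutes with the phase rotations of every mode, so it is diagonal in the number basis. Letting $R\uparrow\infty$, we can therefore compute $\mathbf Me^{F(u')}$ from the diagonal elements. For a number state $|m\rangle$ these are
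$$\mathbf M\langle m|e^{z_kb_k^\dagger+\bar z_kb_k}|m\rangle
=\mathbf M\,e^{|z_k|^2/2}\sum_{l=0}^m\binom ml\frac{|z_k|^{2l}}{l!}
=\frac{(1+\tau_k)^m}{(1-\tau_k)^{m+1}}=\cosh(\theta\omega_k)\,e^{\theta\omega_k(2m+1)} .$$
Each kernel vector contributes $e^{\theta y_j^2/2}$. Hence
$$\mathbf Me^{F(u')}=\mathbf Ee^{\theta Q'/2}\prod_k\cosh(\theta\omega_k),$$
with the product over the retained modes.

Now exhaust the basis. The right side converges by monotone convergence. The left side tends to $\mathcal G(\theta\mathcal K_{\theta,T})$, by Fatou's lemma in one direction and (3.2) in the other. This proves the first equality.

The centred Gaussian law with covariance $\mathcal K_{\theta,T}$ has density $(\det\mathcal K_{\theta,T})^{-1/2}\exp(-\frac12\langle\dot Z_T,\mathcal N_{\theta,T}\dot Z_T\rangle)$ with respect to white noise. Since $\operatorname{tanc}z\cos z=\operatorname{sinc}z$, the second equality follows. ∎

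## 5. Relative Entropy and Local Operator Families

Let $H_J(\nu)$ be the relative entropy, with respect to Wiener measure, of the increments of $Z$ on $J$ under $\nu$. We use the following standard facts [5].

The functional $H_J$ is convex and weakly lower semicontinuous, and its sublevel sets are tight as laws of increments on $J$. Since Wiener increments are independent, $H_J$ is superadditive over disjoint subintervals. Averaging over translated partitions gives
$$\int_{\mathbb R}H_{[x,x+\ell]\cap J}(\nu)\,dx\le\ell H_J(\nu).\tag{5.1}$$

Suppose $A$ depends on the increments on $J$ and is integrable under every law with $H_J<\infty$. Then
$$\ln\mathbf Me^A=\sup_{\nu:\,H_J(\nu)<\infty}\big(\mathbf M_\nu A-H_J(\nu)\big).\tag{5.2}$$
If the left side is finite, the bracket equals $\ln\mathbf Me^A$ minus the relative entropy of $\nu$ with respect to the law tilted by $e^A$. The bracket is then concave and weakly upper semicontinuous in $\nu$.

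Let $\mathcal B$ be a Hilbert–Schmidt operator from $L^2(J)$ to a Hilbert space. Apply (5.2) to truncations of $\|\mathcal B\dot Z_J\|^2/(4\|\mathcal B\|^2)$, and use $-\ln(1-x)\le2x$ on $[0,\frac12]$. This gives
$$\mathbf M_\nu\|\mathcal B\dot Z_J\|^2\le2\|\mathcal B\|_{\rm HS}^2+4\|\mathcal B\|^2H_J(\nu).\tag{5.3}$$
In particular, $\mathbf M_\nu\|\dot Z_J\|_r^2\le C(|J|+H_J(\nu))$.

Let $\mathfrak M$ be the set of laws $\mu$ with stationary increments and finite relative entropy rate
$$h(\mu)=\lim_{T\to\infty}\frac{H_T(\mu)}T=\sup_{T>0}\frac{H_T(\mu)}T .$$

Next consider families $\mathcal N=(\mathcal N_I)$ of self-adjoint operators on $L^2(I)$. They are indexed by the bounded intervals and by $I=\mathbb R$, and are covariant under time shifts. With $\|\cdot\|_1$ the trace norm and $J$ ranging over bounded intervals, put
$$[\![\mathcal N]\!]=\sup_I\|\mathcal N_I\|+\sup_{J\subset I}\frac{\|\chi_J\mathcal N_I\chi_J\|_1}{|J|}.$$
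Taking $\mathcal B=|\chi_J\mathcal N_I\chi_J|^{1/2}$ in (5.3) yields
$$\mathbf M_\nu|\langle\dot Z_J,\mathcal N_I\dot Z_J\rangle|\le4[\![\mathcal N]\!]\,(|J|+H_J(\nu)).\tag{5.4}$$

Write $J^d=J+[-d,d]$. A family with $[\![\mathcal N]\!]<\infty$ has *range $d$* if its kernels vanish for $|s-t|>d$, and $\chi_J\mathcal N_I\chi_J$ depends on $I$ only through $I\cap J^d$. A family is *local* if it is a $[\![\cdot]\!]$-limit of families of finite range. Real linear combinations of local families are local.

By (5.4), for a local family and any $\varepsilon>0$ there is $d$ such that $I\cap J^d=I'\cap J^d$ implies
$$\|\chi_J(\mathcal N_I-\mathcal N_{I'})\chi_J\|\le\varepsilon,\qquad
\mathbf M_\nu|\langle\dot Z_J,(\mathcal N_I-\mathcal N_{I'})\dot Z_J\rangle|\le\varepsilon(|J|+H_J(\nu)).\tag{5.5}$$

**Lemma 5.1.** *Suppose $\sigma$ is a continuous Hermitian matrix function vanishing at infinity.*

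*(a) If $\sigma\in L^1$, then $\mathcal T_I(\sigma)$ is local.*

*(b) If $\sigma\in L^2$ and $\phi:\mathbb R\to\mathbb R$ is continuous, then $\mathcal T_I(\sigma)^2\phi(\mathcal T_I(\sigma))$ is local.*

*(c) If $\mathcal N$ is local and $\mu\in\mathfrak M$, then $\mathbf M_\mu\langle\dot Z_T,(\mathcal N_T-\mathcal N_{\mathbb R})\dot Z_T\rangle=o(T)$. In particular, if $\mathcal N_{\mathbb R}=\mathcal T_{\mathbb R}(\sigma)$ with $\sigma\in L^1$, then*
$$\lim_{T\to\infty}\frac1T\operatorname{Tr}\mathcal N_T=\frac1{2\pi}\int\operatorname{Tr}\sigma(\lambda)\,d\lambda.\tag{5.6}$$

*Proof.* The Fejér means $\tilde\sigma$ of $\sigma$ have compactly supported inverse Fourier transforms. They converge to $\sigma$ uniformly, and in $L^1$ or $L^2$ respectively.

Splitting $\sigma$ into positive and negative parts shows that $[\![\mathcal T(\sigma)]\!]\le C(\|\sigma\|_{L^\infty}+\|\sigma\|_{L^1})$. This proves (a).

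For (b), write the family as $\mathcal T_I(\sigma)\phi(\mathcal T_I(\sigma))\mathcal T_I(\sigma)$, and note that $\|\chi_J\mathcal T_I(\sigma)\|_{\rm HS}^2\le C|J|\,\|\sigma\|_{L^2}^2$. Approximate $\phi$ by a polynomial, uniformly on $[-\|\sigma\|_{L^\infty},\|\sigma\|_{L^\infty}]$, and then replace $\sigma$ by $\tilde\sigma$. The resulting family has finite range, and the error is small in $[\![\cdot]\!]$.

For (c), first let $\mathcal N$ have range $d$, and let $T>4d$. The kernel of $\mathcal N_T-\chi_T\mathcal N_{\mathbb R}\chi_T$ is supported in $[0,2d]^2\cup[T-2d,T]^2$, so the expectation is $O(1)$ by (5.4). The general case follows by approximation and (5.4). Taking $\mu$ to be Wiener measure gives the Szegő-type limit (5.6). ∎

## 6. A Variational Principle for the Auxiliary Classical Process

Fix $\theta\ge0$ and a local family $\mathcal N$. For a bounded interval $J\subset I$, put
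$$A_I^J=F(\sqrt\theta\dot Z_J)-\tfrac12\langle\dot Z_J,\mathcal N_I\dot Z_J\rangle,\qquad A_T=A_{[0,T]}^{[0,T]} .$$
By (3.1), (5.3) and (5.4), we have $\mathbf M_\nu|A_I^J|\le C(1+|J|+H_J(\nu))$. The next lemma bounds $A_I^{[0,T]}$ by an average over short blocks, with an error controlled by entropy.

**Lemma 6.1.** *For every $\varepsilon>0$ there are $g,\ell_0\ge1$ with the following property. Let $\ell\ge\ell_0$, $L=\ell+g$, $T\ge L$, $I\supset[0,T]$ and $J(x)=[x,x+\ell]\cap[0,T]$. Then, whenever $H_T(\nu)<\infty$,*
$$\mathbf M_\nu A_I^{[0,T]}\le\frac1L\int_{-\ell}^T\mathbf M_\nu A_I^{J(x)}dx+\varepsilon\,(T+H_T(\nu)).\tag{6.1}$$

*Proof.* Put $V=T+H_T(\nu)$. It suffices to bound the error by a fixed multiple of $\varepsilon V$.

For $s\in[0,L)$, the nonempty blocks $J(s+jL)$, $j\in\mathbb Z$, lie at mutual distances at least $g$, and their number $q$ is at most $3T/L$. Put
$$u_j=\sqrt\theta\dot Z_{J(s+jL)},\qquad u^s=\sum_ju_j,\qquad u=\sqrt\theta\dot Z_T.$$

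Condition (A3) applies only to $L^2$ functions, so we first smooth the noise. Let $\mathcal S$ be convolution with the uniform density on $[-\delta,\delta]$, where $\delta\le1$. It is a contraction for $\|\cdot\|_r$. The quantity
$$\eta^2=\sup_\lambda r(\lambda)(1-\operatorname{sinc}\delta\lambda)^2+\int r(\lambda)(1-\operatorname{sinc}\delta\lambda)^2d\lambda$$
tends to zero as $\delta\to0$. By (5.3) and superadditivity of entropy,
$$\mathbf M_\nu\Big(\|u^s-\mathcal Su^s\|_r^2+\sum_j\|u_j-\mathcal Su_j\|_r^2\Big)\le C\eta^2V,\qquad
\mathbf M_\nu\Big(\|u^s\|_r^2+\sum_j\|u_j\|_r^2\Big)\le CV .$$
By (3.1) and the Cauchy–Schwarz inequality, smoothing changes $\mathbf M_\nu F(u^s)$ and $\sum_j\mathbf M_\nu F(u_j)$ by at most $C\eta V$. Fix $\delta$ so that this is at most $\varepsilon V$.

The functions $\mathcal Su_j$ lie in $L^2([-1,T+1])$, and (5.3) gives $\sum_j\mathbf M_\nu\|\mathcal Su_j\|^2\le C_\delta V$. Apply (A3) with tolerance $\varepsilon/(C_\delta+3)$, and let $g$ exceed the resulting gap by $2$. For large $\ell$ we have $cq\le\varepsilon T$. Therefore
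$$\mathbf M_\nu F(u^s)\le\sum_j\mathbf M_\nu F(u_j)+3\varepsilon V.\tag{6.2}$$

The average of $u^s$ over $s\in[0,L)$ is $(\ell/L)u$. This holds as a Bochner integral in $L^2(\nu;\mathcal U_T)$, by (5.3). By convexity, $\mathbf M_\nu F((\ell/L)u)$ is at most the average of (6.2) over $s$. By (3.1), replacing $(\ell/L)u$ with $u$ costs at most $CgV/L$, which is below $\varepsilon V$ for large $\ell$. This proves (6.1) for the term containing $F$.

For the quadratic term, (5.1) and (5.4) let us replace $\mathcal N$ by a family of some range $d$, at cost $\varepsilon V$. Let $\mathcal B=\chi_T\mathcal N_I\chi_T$ for this family, and let $\ell\ge d$. The operator $\int\chi_{[x,x+\ell]}\mathcal B\chi_{[x,x+\ell]}dx$ has kernel $(\ell-|s-t|)_+\mathcal B(s,t)$. Comparing kernels gives
$$\mathcal B-\frac1L\int\chi_{J(x)}\mathcal B\chi_{J(x)}dx=\frac1L\Big((g+d)\mathcal B-\int\chi_{[x,x+d]}\mathcal B\chi_{[x,x+d]}dx\Big).$$
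By (5.1) and (5.4), the expected quadratic form of the right side is at most $4[\![\mathcal N]\!](g+2d)V/L$ in absolute value. This is below $\varepsilon V$ for large $\ell$. ∎

For $\mu\in\mathfrak M$, put $\alpha(T)=\mathbf M_\mu A_{\mathbb R}^{[0,T]}$. By (6.1) and stationarity,
$$\limsup_{T\to\infty}\frac{\alpha(T)}T\le\frac{\alpha(\ell)}{\ell+g}+\varepsilon(1+h(\mu))\qquad(\ell\ge\ell_0).$$
Taking the lower limit in $\ell$ and then letting $\varepsilon\to0$ shows that $\alpha(T)/T$ has a finite limit, which we denote by $\mathcal A(\mu)$.

Two special cases are needed. With $\mathcal N=0$, we obtain the limit
$$\mathcal E_\theta(\mu)=\lim_{T\to\infty}\frac1T\mathbf M_\mu F(\sqrt\theta\dot Z_T).\tag{6.3}$$
With $\theta=0$, we obtain a positive linear functional of the symbols $\sigma$ in Lemma 5.1(a), continuous in $\|\sigma\|_{L^\infty}+\|\sigma\|_{L^1}$. By the Riesz theorem it has the form
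$$\lim_{T\to\infty}\frac1T\mathbf M_\mu\langle\dot Z_T,\mathcal T_T(\sigma)\dot Z_T\rangle=\frac1{2\pi}\int\operatorname{Tr}\big(\sigma(\lambda)S_\mu(d\lambda)\big).\tag{6.4}$$
The matrix measure $S_\mu$ is the limit of the expected periodograms, that is, the spectral measure of $\dot Z$ under $\mu$.

**Theorem 6.2.** *Suppose there is $p>1$ such that, for arbitrarily long bounded intervals $I$,*
$$\sup_{J\subset I}\mathbf Me^{pA_I^J}<\infty.\tag{6.5}$$
*Then $\mathbf Me^{A_T}$ is finite for all large $T$, and*
$$\lim_{T\to\infty}\frac1T\ln\mathbf Me^{A_T}=\max_{\mu\in\mathfrak M}\big(\mathcal A(\mu)-h(\mu)\big).\tag{6.6}$$

No uniformity in $I$ is required in (6.5).

*Proof.* By (5.2) and Lemma 5.1(c), the lower limit in (6.6) is at least $\mathcal A(\mu)-h(\mu)$ for every $\mu\in\mathfrak M$. It remains to find one $\mu$ for which this quantity dominates the upper limit.

*Step 1: a bound for single blocks.* Fix $\varepsilon_0>0$ with $\kappa:=1/p+2\varepsilon_0<1$, and take $d$ from (5.5) for $\varepsilon_0$. We claim that for each $\ell$ there is $C_\ell$ such that
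$$\mathbf M_\nu A_I^J\le C_\ell+(1/p+\varepsilon_0)H_J(\nu)\qquad\text{if } J\subset I,\quad |J|\le\ell,\quad |I|\ge\ell+2d .\tag{6.7}$$
Choose one interval that satisfies (6.5) and has length at least $\ell+2d$. The set $J^d$ can protrude from $I$ on at most one side. Hence some translate $I'$ of the chosen interval satisfies $I'\cap J^d=I\cap J^d$. By (5.5), replacing $I$ with $I'$ costs at most $\varepsilon_0(\ell+H_J(\nu))$. By (5.2),
$$p\,\mathbf M_\nu A_{I'}^J\le H_J(\nu)+\ln\mathbf Me^{pA_{I'}^J},$$
and the last term is bounded by (6.5) and shift invariance. This proves (6.7). Taking $I=\mathbb R$ and using (5.2), we also get $\mathbf Me^{A_{\mathbb R}^J}<\infty$ for every bounded $J$.

*Step 2: an entropy bound.* Combine (6.1), for $\varepsilon_0$ and one fixed $\ell$, with (6.7) and (5.1). For all large $T$ this gives
$$\mathbf M_\nu A_T\le CT+\kappa H_T(\nu).$$
By (5.2), $\ln\mathbf Me^{A_T}\le CT$. Choose $\nu_T$ within $1$ of the supremum in (5.2) for $A_T$. Since $\ln\mathbf Me^{A_T}\ge\mathbf MA_T\ge-CT$ and $\kappa<1$, we obtain
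$$H_T(\nu_T)\le C'T .\tag{6.8}$$

*Step 3: a stationary limit.* Take the increments of $\nu_T$ outside $[0,T]$ to be independent Wiener increments. Let $\nu_T^x$ be the law of $Z(x+\cdot)-Z(x)$ under $\nu_T$, and put $\bar\nu_T=\frac1T\int_0^T\nu_T^x\,dx$. Convexity of entropy, (5.1) and (6.8) give $H_J(\bar\nu_T)\le C'|J|$ for every bounded $J$. So these laws are tight.

Pass to a sequence of horizons that realises the upper limit in (6.6) and along which $\bar\nu_T$ converges weakly to some $\mu$. A fixed time shift changes $\bar\nu_T$ by $O(1/T)$ in total variation, so $\mu$ has stationary increments. Lower semicontinuity gives $h(\mu)\le C'$. Thus $\mu\in\mathfrak M$.

*Step 4: the upper bound.* Fix $\varepsilon>0$ and $\ell\ge\ell_0$, and put
$$\Gamma(\nu)=\mathbf M_\nu A_{\mathbb R}^{[0,\ell]}-H_{[0,\ell]}(\nu).$$
By Step 1 and the remark after (5.2), $\Gamma$ is concave and upper semicontinuous. From (6.1), (5.1) and (6.8),
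$$\ln\mathbf Me^{A_T}-1\le\frac1L\int_{-\ell}^T\Big(\mathbf M_{\nu_T}A_{[0,T]}^{J(x)}-H_{J(x)}(\nu_T)\Big)dx+\varepsilon(1+C')T .$$

Take $d'$ from (5.5) for $\varepsilon$. For $x\in[d',T-\ell-d']$, replace the subscript $[0,T]$ by $\mathbb R$. The total cost is at most $\varepsilon(1+C')T$, and the integrand becomes $\Gamma(\nu_T^x)$. The remaining values of $x$ form a set of bounded length, on which the integrand is at most $C_\ell$ by (6.7).

The average of $\nu_T^x$ over $[d',T-\ell-d']$ also converges to $\mu$. Concavity and upper semicontinuity of $\Gamma$ therefore give
$$\limsup_{T\to\infty}\frac1T\ln\mathbf Me^{A_T}\le\frac{\Gamma(\mu)}{\ell+g}+2\varepsilon(1+C').$$
Letting $\ell\to\infty$ and then $\varepsilon\to0$, the right side tends to $\mathcal A(\mu)-h(\mu)$. ∎

## 7. Infinite-Horizon QEF Growth Rate in the Non-Gaussian Case

We now return to the quantum process. In the following theorem, the state enters the formula only through the functional $\mathcal E_\theta$ in (6.3). The commutators enter explicitly through $\Psi$.

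**Theorem 7.1.** *Suppose the quantum process $X$ of Section 2, with $\Lambda\in L^1\cap L^2$, satisfies (A1)–(A3). Then the limit*
$$\theta_c=\lim_{T\to\infty}\theta_T\in[1/\sup r,\,+\infty]$$
*exists. If $\theta>\theta_c$, then $\Xi_{\theta,T}=+\infty$ for all large $T$. If $0<\theta<\theta_c$, then the growth rate*
$$\Upsilon(\theta)=\lim_{T\to\infty}\frac1T\ln\Xi_{\theta,T}$$
*exists, is finite, and equals*
$$\Upsilon(\theta)=-\frac1{4\pi}\int_{\mathbb R}\ln\det\operatorname{sinc}(\theta\Psi)\,d\lambda
+\max_{\mu\in\mathfrak M}\Big\{\mathcal E_\theta(\mu)-h(\mu)-\frac1{4\pi}\int_{\mathbb R}\operatorname{Tr}\big((\theta\Psi\cot(\theta\Psi)-I_n)\,S_\mu(d\lambda)\big)\Big\}.\tag{7.1}$$

*Proof.* Put $\theta_c=\limsup_{T\to\infty}\theta_T$. The assertion for $\theta>\theta_c$ is then immediate. By (4.2), (3.2) and (A2), $\Xi_{\theta,T}$ is at most a finite multiple of $\mathbf Me^{\theta\|\dot Z_T\|_r^2/2}$. This expectation is finite when $\theta\sup r<1$, so $\theta_T\ge1/\sup r$.

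Let $0<\theta<\theta'<\theta_c$. The ratio $\tanh(\theta'\omega)/\tanh(\theta\omega)$ extends continuously to $[0,\|\Psi\|_{L^\infty}]$ and exceeds $1$ there. Hence there is $p>1$, independent of $I$, such that
$$p^2\theta\,\mathcal K_{\theta,I}\preceq\theta'\mathcal K_{\theta',I}.\tag{7.2}$$

By Lemma 5.1(b) with $\sigma=i\Psi$, the families $\mathcal N_{\theta,I}$ and $\ln\operatorname{sinc}(\theta\mathcal L_I)$ are local. We verify (6.5) for $\mathcal N_I=\mathcal N_{\theta,I}$.

There are arbitrarily long intervals $I=[0,T]$ with $\Xi_{\theta',T}<\infty$. Fix one, and let $J\subset I$. Since $F$ is convex with $F(0)=0$, and $\mathcal N_I\succeq0$,
$$pA_I^J\le F(p\sqrt\theta\dot Z_J)-\tfrac12\langle\dot Z_J,\mathcal N_I\dot Z_J\rangle .$$
Let $\mathcal C_J$ be the inverse of $\chi_J\mathcal K_{\theta,I}^{-1}\chi_J$ on $L^2(J)$, extended by zero. For $v\in L^2(I)$,
$$\langle v,\mathcal C_Jv\rangle=\max_{u\in L^2(J)}\big(2\langle u,v\rangle-\langle u,\mathcal K_{\theta,I}^{-1}u\rangle\big)\le\langle v,\mathcal K_{\theta,I}v\rangle .$$
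A Gaussian change of measure, followed by (3.2), (7.2) and (4.2), gives
$$\mathbf Me^{pA_I^J}\le\frac{\mathcal G(p^2\theta\,\mathcal C_J)}{\sqrt{\det(\mathcal I+\chi_J\mathcal N_I\chi_J)}}\le\mathcal G(\theta'\mathcal K_{\theta',I})<\infty .$$
This bound does not depend on $J$, so (6.5) holds.

By Theorem 6.2 and (4.2), $\Xi_{\theta,T}$ is finite for all large $T$. Since $\theta<\theta_c$ was arbitrary, $\liminf\theta_T\ge\theta_c$, and so $\theta_T\to\theta_c$. Finally, apply (6.6) to the numerator of the last expression in (4.2), and (5.6) to its denominator. Expressing $\mathcal A(\mu)$ through (6.3) and (6.4) yields (7.1). ∎

In the commutative case $\Psi=0$, both integrals in (7.1) vanish. Noncommutativity thus adds a deterministic term and a nonnegative quadratic penalty on the spectrum of the classical process $Z$.

Theorem 7.1 also gives exact exponents for the distribution of $Q_T$. The function $\Upsilon$ is convex, so it is differentiable at all but countably many $\theta\in(0,\theta_c)$. At a point of differentiability, the law of $Q_T/(2T)$ tilted by $e^{\theta Q_T/2}$ concentrates at $\Upsilon'(\theta)$, by Chernoff's inequality. Undoing the tilt shows that
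$$\frac1T\ln\mathbf P\Big(\Big|\frac{Q_T}{2T}-\Upsilon'(\theta)\Big|<\delta\Big)\longrightarrow\Upsilon(\theta)-\theta\Upsilon'(\theta)$$
for both the upper and the lower limit as $T\to\infty$, followed by $\delta\to0$.

## 8. The Gaussian Term and the Non-Gaussian Correction

The maximisation in (7.1) can be eliminated when the state has Gaussian tails to leading order. Suppose
$$F(u)=\tfrac12\langle u,\mathcal T_{\mathbb R}(\Phi)u\rangle+G(u).\tag{8.1}$$
Here $\Phi\succeq0$ is continuous, integrable and vanishes at infinity, with $\Phi(-\lambda)=\overline{\Phi(\lambda)}$. The remainder is subquadratic: for every bounded $I$ and every $\varepsilon>0$,
$$|G(u)|\le\varepsilon\|u\|_r^2+C_{\varepsilon,I},\qquad u\in L^2(I).\tag{8.2}$$
Scaling $u$ in (A2) gives $\langle u,\mathcal T_{\mathbb R}(\Phi)u\rangle\le\|u\|_r^2$, so both terms in (8.1) extend to $\mathcal U_I$. As in [18], put
$$D_\theta=\cos(\theta\Psi)-\theta\Phi\operatorname{sinc}(\theta\Psi),$$
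and let $\mathbf r(\cdot)$ denote the spectral radius.

**Theorem 8.1.** *Suppose (8.1) and (8.2) hold in addition to the conditions of Theorem 7.1. Then*
$$\theta_T=\sup\{\theta:\ \theta\,\mathbf r(\mathcal T_T(\Phi)\mathcal K_{\theta,T})<1\},\tag{8.3}$$
*so $\theta_c$ depends only on $\Phi$ and $\Psi$. For $0<\theta<\theta_c$, the matrix function*
$$\Sigma_\theta=(\theta\Psi\cot(\theta\Psi)-\theta\Phi)^{-1}=\operatorname{sinc}(\theta\Psi)D_\theta^{-1}$$
*is bounded and positive definite, and*
$$\Upsilon(\theta)=-\frac1{4\pi}\int_{\mathbb R}\ln\det D_\theta(\lambda)\,d\lambda+\lim_{T\to\infty}\frac1T\ln\mathbf Me^{G(\sqrt\theta\dot Y_T)} .\tag{8.4}$$
*Here $\dot Y$ is a classical centred stationary Gaussian noise with spectral density $\Sigma_\theta$.*

*Proof.* By (8.1) and (8.2), $\mathcal G(\theta\mathcal K_{\theta,T})$ is finite when $\theta\,\mathbf r(\mathcal T_T(\Phi)\mathcal K_{\theta,T})<1$ and infinite when this quantity exceeds $1$. By (7.2), the quantity is strictly increasing in $\theta$ unless it vanishes identically. This proves (8.3).

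Let $\theta<\theta'<\theta_c$. For large $T$, (8.3) and (7.2) give
$$\mathcal T_T(\Phi)\preceq(\theta'\mathcal K_{\theta',T})^{-1}\preceq(p^2\theta)^{-1}(\mathcal I+\mathcal N_{\theta,T}).$$
Translate the interval to $[-T/2,T/2]$, test on compactly supported functions, and let $T\to\infty$ using (5.5). We obtain $p^2\theta\Phi\preceq\theta\Psi\cot(\theta\Psi)$ at every frequency. Hence $\Sigma_\theta^{-1}\succeq(1-p^{-2})I_n$. Moreover, $\Sigma_\theta^{-1}$ is bounded, and $\Sigma_\theta-I_n$ is continuous, integrable and vanishes at infinity.

Consider the family
$$\mathcal N_I'=\mathcal T_I(\Sigma_\theta)^{-1}-\mathcal I+\theta\mathcal T_I(\Phi).$$
It is local by Lemma 5.1(a),(b) with $\sigma=\Sigma_\theta-I_n$, because $(1+x)^{-1}-1=-x+x^2/(1+x)$ and the relevant spectra stay away from $-1$. In the same way, $\ln\mathcal T_I(\Sigma_\theta)$ is local.

Since $\mathcal N'_{\mathbb R}=\mathcal N_{\theta,\mathbb R}$, the right side of (6.6) for $\mathcal N'$ is the maximum in (7.1). The block functionals for $\mathcal N'$ are
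$$A_I'^J=G(\sqrt\theta\dot Z_J)+\tfrac12\langle\dot Z_J,\mathcal B_I\dot Z_J\rangle,\qquad
\mathcal B_I=\mathcal I-\mathcal T_I(\Sigma_\theta)^{-1}\preceq\big(1-\|\Sigma_\theta\|_{L^\infty}^{-1}\big)\mathcal I .$$

Choose $p'>1$ with $p'(1-\|\Sigma_\theta\|_{L^\infty}^{-1})<1$, and apply (8.2) with small $\varepsilon$. For each bounded $I$, this bounds $p'A_I'^J$ by a constant plus $\frac12\langle\dot Z_J,\mathcal B'\dot Z_J\rangle$. The operator $\mathcal B'$ is of trace class on $L^2(I)$, does not depend on $J$, and has spectrum bounded above by a number less than $1$. Its compressions obey the same spectral and trace norm bounds, so (6.5) holds.

A Gaussian change of measure gives
$$\mathbf Me^{A'_T}=\sqrt{\det\mathcal T_T(\Sigma_\theta)}\;\mathbf Me^{G(\sqrt\theta\dot Y_T)} .$$
By Theorem 6.2 and (5.6), the limit in (8.4) exists, and the maximum in (7.1) equals this limit plus $\frac1{4\pi}\int\ln\det\Sigma_\theta\,d\lambda$. The identity $\det D_\theta=\det\operatorname{sinc}(\theta\Psi)/\det\Sigma_\theta$ completes the proof. ∎

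For $G=0$, formula (8.4) is the formula of [18, Theorem 8.1], now with no condition on $\ker\mathcal L_T$. The range of $\theta$ is described differently there, by
$$\theta\sup_\lambda\lambda_{\max}\big(\Phi(\lambda)\operatorname{tanc}(\theta\Psi(\lambda))\big)<1.\tag{8.5}$$
The proof above shows that $\theta<\theta_c$ implies (8.5). We do not assert the converse. The argument in [18] also uses the finite-horizon inequality in (8.3) for long horizons, and by Theorem 7.1 no finite rate exists when $\theta>\theta_c$.

## 9. Application to Oscillators Driven by Finite-Level Sources

Consider an OQHO $d\mathcal X=A\mathcal X\,dt+B\,dW$ with a Hurwitz matrix $A$, and put $X=S\mathcal X$ for a real matrix $S$. The field $W$ has $2k$ components and commutation matrix $\mathsf J=\left[\begin{smallmatrix}0&I_k\\-I_k&0\end{smallmatrix}\right]$. In the stationary regime,
$$X(t)=\int_{-\infty}^tf(t-s)\,dW(s),\qquad f(t)=Se^{tA}B\quad(t\ge0),$$
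with $f(t)=0$ for $t<0$. Thus $X(u)=\int v^{\mathrm T}dW$, where
$$v(s)=(f^*u)(s):=\int f(t-s)^{\mathrm T}u(t)\,dt.$$
We have $\Psi=\hat f\mathsf J\hat f^*$, and we put $\Phi=\hat f\hat f^*$. This $\Phi$ is the spectral density that $X$ would have for vacuum input.

Let $W$ be the output of a finite-level system that is itself driven by vacuum fields. Denote its coupling operators by $C_1,\dots,C_k$ and its Lindblad generator by $\mathfrak L$. Suppose it is in an invariant state $\varrho\succ0$. Resonance fluorescence of a driven two-level atom is an example.

For $v\in L^1\cap L^2$, the standard formula for the output field [1, 7] is
$$F_W(v):=\ln\mathbf Ee^{\int v^{\mathrm T}dW}=\tfrac12\|v\|^2+\ln\operatorname{Tr}\varsigma_v(+\infty),\tag{9.1}$$
where $\varsigma_v$ solves the linear matrix equation
$$\dot\varsigma_v=\mathfrak L\varsigma_v+K_v\varsigma_v+\varsigma_vK_v^\dagger,\qquad K_v=\sum_{j=1}^k(v_j-iv_{k+j})C_j,\qquad\varsigma_v(-\infty)=\varrho.\tag{9.2}$$
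The propagators of (9.2) preserve positivity, and they preserve the trace on intervals where $v=0$.

**Theorem 9.1.** *Suppose $A$ is Hurwitz and the finite-level source is in an invariant state $\varrho\succ0$. Then $X$ satisfies the conditions of Theorems 7.1 and 8.1. Its critical value $\theta_c$ is the same as for vacuum input. For $0<\theta<\theta_c$,*
$$\Upsilon(\theta)=-\frac1{4\pi}\int_{\mathbb R}\ln\det D_\theta(\lambda)\,d\lambda+\lim_{T\to\infty}\frac1T\ln\mathbf M\operatorname{Tr}\varsigma_{v_T}(+\infty),\tag{9.3}$$
*where $v_T(s)=\sqrt\theta\int_0^Tf(t-s)^{\mathrm T}dY(t)$, with $Y$ as in Theorem 8.1.*

*Proof.* Condition (A1) follows from the invariance of $\varrho$, and $\Lambda$ decays exponentially. Put $G_W(v)=\ln\operatorname{Tr}\varsigma_v(+\infty)$. Since $|\frac d{dt}\operatorname{Tr}\varsigma_v|\le2\|K_v\|\operatorname{Tr}\varsigma_v$, there is a constant $b$ with
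$$|G_W(v)|\le b\|v\|_{L^1}.\tag{9.4}$$

Let $u\in L^2(I)$ and $v=f^*u$. The function $v$ vanishes to the right of $I$. To the left of $I$ it belongs, up to a shift, to a fixed finite-dimensional space of decaying functions. Therefore $\|v\|_{L^1}\le(\sqrt{|I|}+C)\|v\|$. Also $\|v\|^2=\langle u,\mathcal T_{\mathbb R}(\Phi)u\rangle$. These facts and (9.4) give (A2), (8.1) and (8.2), with
$$r=2\|\Phi\|+(1+\lambda^2)^{-1},\qquad G(u)=G_W(f^*u).$$

To prove (A3), we first use the argument of [8, Proposition 4.4]. Every matrix $\varsigma\succeq0$ satisfies $\varsigma\preceq e^c(\operatorname{Tr}\varsigma)\varrho$, where $c=-\ln\lambda_{\min}(\varrho)$. Let $v_1,\dots,v_q$ be supported in disjoint intervals. Applying this inequality at the left end of each interval gives
$$F_W\Big(\sum_jv_j\Big)\le\sum_jF_W(v_j)+cq .\tag{9.5}$$

Let $f_g$ be $f$ truncated to $[0,g/2]$, with $g$ so large that $\delta=\|f-f_g\|_{L^1}\le1$. Write $f^*u=f_g^*u+\delta y$. By Young's inequality, we can take $\|y\|\le\|u\|$ and $\|y\|_{L^1}\le\|u\|_{L^1}$.

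The functional $F_W$ is convex, by the argument of Lemma 3.1. So for $w\in L^1\cap L^2$,
$$F_W(w\pm\delta y)-F_W(w)\le\delta\big(F_W(w\pm y)-F_W(w)\big).$$
Use the plus sign with $w=f_g^*u$ and the minus sign with $w=f^*u$. Together with (9.1) and (9.4), this yields
$$|F_W(f^*u)-F_W(f_g^*u)|\le C\delta(\|u\|^2+\|u\|_{L^1})\le2C\delta(\|u\|^2+|I|).\tag{9.6}$$

For $u_j$ as in (A3), the functions $f_g^*u_j$ are supported in disjoint intervals, so (9.5) applies to them. Apply (9.6) to each $u_j$, with its own interval, and to their sum. This gives (A3) with $\varepsilon=4C\delta$, which tends to zero as $g\to\infty$. The remaining assertions follow from (8.3) and (8.4). ∎

The first term in (9.3) is the vacuum rate. The second is the moment Lyapunov exponent of the finite-dimensional equation (9.2) under classical Gaussian forcing.

As an example, let one channel of the source drive a passive cavity, so that $f(t)=\sqrt\gamma e^{-\gamma t}I_2$ on that channel. Put $\varphi(\lambda)=\gamma/(\gamma^2+\lambda^2)$. Then
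$$\Phi=\varphi I_2,\qquad\Psi=\varphi\left[\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right],\qquad\theta\mathcal T_T(\Phi)\mathcal K_{\theta,T}=\tanh(\theta\mathcal T_T(\Phi)).$$
By (8.3), $\theta_c=+\infty$ for every source in Theorem 9.1. Moreover $D_\theta=e^{-\theta\varphi}I_2$, so the first term of (9.3) is $\theta/2$.

Now take a two-level source with zero Hamiltonian and $\varrho=I_2/2$. Let the coupling $C_1=\beta\sigma_z$, with $\beta>0$, feed the cavity, and let a second channel with $C_2=\sqrt\kappa\sigma_x$, where $\kappa>0$, be discarded. Here $\sigma_x,\sigma_z$ are the Pauli matrices. This source is a laser whose amplitude switches sign at rate $\kappa$. The actual spectral density of $X_1$ is
$$\varphi(\lambda)\Big(1+\frac{16\beta^2\kappa}{4\kappa^2+\lambda^2}\Big)>\varphi(\lambda).$$
A Gaussian process with the same covariance as $X$ violates (8.5) for large $\theta$, so its critical value is finite. The process $X$ itself has a finite growth rate for every $\theta>0$. Hence no formula in terms of second moments alone can replace (7.1).

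## 10. Conclusion

We have determined the QEF growth rate for stationary quantum processes with a commutator kernel in $L^1\cap L^2$, under a sub-Gaussian bound and an upper decoupling inequality. Convexity of the cumulant-generating functional reduces the problem to a classical variational principle, which holds for every positive $\theta$ below the limit of the finite-horizon thresholds. For stable oscillators driven by finite-level sources in a faithful invariant state, the rate is the vacuum log-determinant integral plus a moment Lyapunov exponent. We have not treated the critical value $\theta=\theta_c$ itself, and we do not give a closed form for the non-Gaussian correction. It also remains open whether $\Upsilon$ is differentiable throughout $(0,\theta_c)$ for finite-level sources.

## Appendix A. A Stationary Process Without a Growth Rate

We show that (A3) cannot be omitted from Theorem 7.1, even when $\Lambda=0$.

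Put $m_1=4$ and $m_{k+1}=m_k^6$. Let $x_k:\mathbb R\to[0,1]$ be a $1$-Lipschitz function of period $m_k^2$. In each period it equals $1$ on an interval of length $m_k$ and vanishes outside the unit neighbourhood of that interval. Choose $k$ with probability proportional to $e^{-\sqrt{m_k}}$, and let $X$ be $x_k$ shifted uniformly over its period.

This process is stationary. Its paths are uniformly bounded and Lipschitz, so duality between the Sobolev spaces $H^1$ and $H^{-1}$ gives (A2) with $r=(1+\lambda^2)^{-1}$. Also $Q_T\le T$, so the QEF is always finite.

For $T=m_k$, the $k$-th component alone gives
$$\Xi_{\theta,T}\ge c\,e^{-\sqrt T}\,T^{-2}e^{\theta(T-1)/2}$$
with a constant $c>0$. Hence $\frac1T\ln\Xi_{\theta,T}\to\theta/2$ along these horizons.

For $T=m_k^2$, the horizon is a multiple of the period of each component $j\le k$, and each of these has $Q_T\le3T/8$. The remaining components have total probability $O(e^{-T^{3/2}})$. Hence the upper limit of $\frac1T\ln\Xi_{\theta,T}$ along these horizons is at most $3\theta/16$.

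Thus the growth rate fails to exist for every $\theta>0$.

## References

1. A. Barchielli, Continual measurements in quantum mechanics and quantum stochastic calculus, in *Open Quantum Systems III*, Lecture Notes in Math. 1882, Springer, 2006.
2. W. Bryc and A. Dembo, Large deviations for quadratic functionals of Gaussian processes, *J. Theoret. Probab.* 10 (1997), 307–332.
3. Y.-L. Cao, D.-J. Feng and W. Huang, The thermodynamic formalism for sub-additive potentials, *Discrete Contin. Dyn. Syst.* 20 (2008), 639–657.
4. M. D. Donsker and S. R. S. Varadhan, Large deviations for stationary Gaussian processes, *Comm. Math. Phys.* 97 (1985), 187–210.
5. P. Dupuis and R. S. Ellis, *A Weak Convergence Approach to the Theory of Large Deviations*, Wiley, 1997.
6. G. B. Folland, *Harmonic Analysis in Phase Space*, Princeton University Press, 1989.
7. C. W. Gardiner and P. Zoller, *Quantum Noise*, Springer, 2004.
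8. F. Hiai, M. Mosonyi and T. Ogawa, Large deviations and Chernoff bound for certain correlated states on a spin chain, *J. Math. Phys.* 48 (2007), 123301.
9. R. L. Hudson and K. R. Parthasarathy, Quantum Ito's formula and stochastic evolutions, *Comm. Math. Phys.* 93 (1984), 301–323.
10. Y. Ogata, Large deviations in quantum spin chains, *Comm. Math. Phys.* 296 (2010), 35–68.
11. C.-E. Pfister, Thermodynamical aspects of classical lattice systems, in *In and Out of Equilibrium*, Progr. Probab. 51, Birkhäuser, 2002, 393–472.
12. G. Rabelo-Soares, Y. Kovchegov and G. Torrieri, Gibbsian entropy for general Wigner distributions, arXiv:2611.09839.
13. I. G. Vladimirov, Probabilistic bounds with quadratic-exponential moments for quantum stochastic systems, arXiv:2211.12161.
14. I. G. Vladimirov and I. R. Petersen, State-space computation of quadratic-exponential functional rates for linear quantum stochastic systems, arXiv:2201.10492.
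15. I. G. Vladimirov and I. R. Petersen, Infinite-horizon risk-sensitive performance criteria for translation invariant networks of linear quantum stochastic systems, arXiv:2202.02261.
16. I. G. Vladimirov and I. R. Petersen, Quadratic-exponential coherent feedback control of linear quantum stochastic systems, arXiv:2308.03918.
17. I. G. Vladimirov, I. R. Petersen and M. R. James, Multi-point Gaussian states, quadratic-exponential cost functionals, and large deviations estimates for linear quantum stochastic systems, arXiv:1707.09302.
18. I. G. Vladimirov, I. R. Petersen and M. R. James, Quadratic-exponential functionals of Gaussian quantum processes, *Infin. Dimens. Anal. Quantum Probab. Relat. Top.* 24 (2021), 2150024; arXiv:2103.09279.
19. P. Whittle, Risk-sensitive linear/quadratic/Gaussian control, *Adv. Appl. Probab.* 13 (1981), 764–777.
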